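# THE MEMORY REQUIRED FOR UNIFORM APPROXIMATION OF DISCRETE-TIME FILTERS

Claude

*Autonomous unpublished manuscript*

**Abstract**

A nonlinear filter generally has no exact finite-dimensional realisation. We ask how many bits must be carried from one time step to the next in order to approximate it with mean error $\varepsilon$ at all times. We consider signals in $\mathbb R^d$ with a coarsely Lipschitz drift, Gaussian signal and observation noise, and an observation function within bounded distance of a bi-Lipschitz bijection. If each state locates its predecessor up to an error of bounded mean, then $O((\log 1/\varepsilon)^{(2d+1)/(d+1)})$ bits suffice. The signal may be unstable and the observations need not be accurate. In every dimension we give an explicit model for which every method needs this many bits, up to a constant factor. Up to a factor $\log\log 1/\varepsilon$, the same holds for almost every amplitude of a nondegenerate bounded perturbation of the observation function in a diagonal, nonresonant linear model. In dimension one the exponent is $3/2$, and every perturbation that is not almost everywhere constant qualifies. Running time is not considered.

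*Keywords:* Discrete-time filter; uniform convergence; finite-dimensional filter; finite memory; metric entropy

2020 Mathematics Subject Classification: Primary 93E11; Secondary 60G35; 41A46

## 1. Introduction

Consider a *signal* $X=(X_i)_{i\ge0}$ and *observations* $Y=(Y_i)_{i>0}$ in $\mathbb R^d$, given by

$$X_i=f_i(X_{i-1})+W_i,\qquad Y_i=h_i(X_i)+V_i,$$

where $f_i,h_i$ are measurable and $X_0$ has law $P_0$. The *filter* $\pi_i$ is the conditional law of $X_i$ given $\mathcal Y_i:=\sigma(Y_1,\dots,Y_i)$. It obeys a recursion whose state is a probability measure, and any implementation has to replace that state by a finite amount of data.

An *approximation with $B$ bits of memory* is a recursion

$$S_i=\Phi_i(S_{i-1},Y_i)\in\{0,1\}^B,\qquad \hat\pi_i=\Psi_i(S_{i-1},Y_i),\tag{1.1}$$

where $S_0$ is fixed, $\Phi_i,\Psi_i$ are measurable, and $\hat\pi_i$ is a probability measure. Let $M(\varepsilon)$ be the least $B$ for which some such recursion satisfies

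$$\sup_{i>0}\mathrm E\|\pi_i-\hat\pi_i\|\le\varepsilon,$$

where $\|\cdot\|$ is the total variation norm. Throughout, we write

$$L:=\log(1/\varepsilon),\qquad \kappa:=\frac{2d+1}{d+1}.$$

Time-uniform approximation has mostly been studied one algorithm at a time. Particle filters for mixing signals are treated in [2]. Heine and Crisan [8], building on [13], dispensed with ergodicity when the observations are accurate enough. Their motivation included the cost of guaranteeing a given accuracy on an infinite time interval. Perturbation bounds that allow unstable signals have recently been given in [3]. The sample sizes in these results are at least a power of $1/\varepsilon$. Less memory is needed if one uses filter stability [5], [11] to discard all but a window of recent observations; see [10] for this approach in control. Under exponential forgetting, the natural count is $L$ observations of $L$ bits each, or $L^2$ bits. For finite-state signals, bounds of order $L$ are related in [14] to the fractal dimension of the law of the filter.

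In the other direction, the classical theorems [1], [4], [7] show that exact finite-dimensional filters are exceptional. They do not say how large an approximate filter must be. We know of no earlier result that determines the order of $M(\varepsilon)$ for a model of the above form without a finite-dimensional filter.

Our main results are Theorems 3.1, 5.1 and 5.2. Theorem 3.1 gives $M(\varepsilon)\le CL^\kappa$ under assumptions (A1)–(A4) below; note that $\kappa<2$ in every dimension. Theorem 5.1 gives explicit models in this class with $M(\varepsilon)\ge cL^\kappa$. Theorem 5.2 gives $M(\varepsilon)\ge L^\kappa/\log L$ for almost every member of a family of bounded perturbations of a diagonal linear model, under nonresonance and nondegeneracy conditions. For the explicit models it follows that the least dimension of a well-conditioned approximate filter is of order $L^{d/(d+1)}$ (Corollary 5.1).

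The lower bounds hold for a much wider class of methods than (1.1). Call $\varphi$ a *test function* if it is 1-Lipschitz and $|\varphi|\le1$. Let $M_*(\varepsilon)$ be the least $B$ with the following property. For every $n$ there are a random seed $U$ independent of $(X,Y)$, a statistic $S=S(Y_1,\dots,Y_{n-1},U)\in\{0,1\}^B$ and a probability measure $\hat\pi=\Psi(S,Y_n,U)$ such that

$$\mathrm E|\pi_n\varphi-\hat\pi\varphi|\le\varepsilon\quad\text{for every test function }\varphi.$$

Here the statistic need not be computed recursively, and the error is measured in a weak sense suitable for particle methods. Clearly $M_*\le M$, and both functions are nonincreasing.

We make the following assumptions. The first two are those of [8].

**(A1)** There are $\alpha,\delta\ge0$ such that $|f_i(x)-f_i(x')|\le\alpha|x-x'|+\delta$ for all $i,x,x'$.

**(A2)** There are $\beta,\gamma$ such that, for all $i$, $h_i=\tilde h_i+\bar h_i$, where $\tilde h_i$ is a bijection, $\tilde h_i$ and $\tilde h_i^{-1}$ are $\beta$-Lipschitz, and $|\bar h_i|\le\gamma$.

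**(A3)** The variables $X_0,W_i,V_i$ are independent, $W_i$ and $V_i$ are standard normal, and $\mathrm E\exp(c|X_0|^2)<\infty$ for some $c>0$.

**(A4)** There are measurable maps $b_i$, satisfying an inequality of the form (A1), such that $\sup_i\mathrm E|X_{i-1}-b_i(X_i)|<\infty$.

Any constant nonsingular noise covariances reduce to (A3) by linear changes of coordinates, so there is no signal-to-noise condition.

Assumption (A4) is used only to avoid storing the unbounded integer parts of the observations. It holds if $\sup_i\mathrm E|X_i|<\infty$, with $b_i=0$. It holds if the $f_i$ have the form required of the $h_i$ in (A2), with $b_i$ the inverse of the bi-Lipschitz part. It also holds if $f_i(x)-Ax$ is uniformly bounded for some matrix $A$. In that case the component of $X_i$ in the generalised kernel of $A$ has bounded first moment, and $A$ is invertible on the complementary invariant subspace.

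Section 2 fixes the notation and proves a stability estimate. The upper bound is proved in Section 3. Section 4 reduces lower bounds to an estimate for a Jacobian determinant at a single point, and Section 5 establishes that estimate for the models mentioned above.

## 2. Exact and restarted filter

The letters $c,C$ denote positive constants that may change from line to line. They may depend on the model and on $d$. They do not depend on time, on the observations, or on the parameters $\varepsilon,k,p,N$ used below. We identify densities with measures, and $\|\cdot\|$ is normalised to agree with the $L^1$ norm.

Let $G$ be the standard normal density on $\mathbb R^d$. For a finite signed measure $\sigma$, put

$$g_{i,y}(x):=G(y-h_i(x)),\qquad K_i\sigma(x):=\int G(x-f_i(x'))\,\sigma(dx'),\qquad T_{i,y}\sigma:=g_{i,y}K_i\sigma .$$

For a sequence $y=(y_i)$, let $T^y_{s,n}:=T_{n,y_n}\cdots T_{s+1,y_{s+1}}$. We have

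$$\|T_{i,y}\sigma\|\le\|\sigma\|,\qquad\int\|T_{i,y}\sigma\|\,dy\le\|\sigma\|,\qquad\|(T_{i,y}-T_{i,y'})\sigma\|\le C|y-y'|\,\|\sigma\|.\tag{2.1}$$

For nonzero positive measures write $[\sigma]:=\sigma/\|\sigma\|$. The triangle inequality gives

$$\|\sigma\|\,\big\|[\sigma]-[\sigma']\big\|\le2\|\sigma-\sigma'\|.\tag{2.2}$$

By Bayes' formula, $\pi_n=[T^Y_{0,n}P_0]$, and $\|T^y_{0,n}P_0\|$ is the density of $(Y_1,\dots,Y_n)$.

Let $z_i:=\tilde h_i^{-1}$. Assumption (A2) implies

$$g_{i,y}(x)+|\nabla_yg_{i,y}(x)|\le C\exp(-c|x-z_i(y)|^2).\tag{2.3}$$

Define $I_i:=Y_i-\tilde h_i(f_i(z_{i-1}(Y_{i-1})))$, where $z_0(Y_0)$ is read as $0$. With $V_0:=X_0$, assumptions (A1) and (A2) give $|I_i|\le C(1+|V_{i-1}|+|V_i|+|W_i|)$. Hence

$$\mathrm P(|I_i|>R)\le Ce^{-cR^2}.\tag{2.4}$$

The *filter restarted at time $s$* is $\pi_{s,n}:=[\sigma_{s,n}]$, evaluated at $y=Y$, where

$$\sigma_{s,n}:=T^y_{s,n}\,g_{s,y_s}\quad(s>0),\qquad\sigma_{0,n}:=T^y_{0,n}P_0 .$$

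Since $K_s\pi_{s-1}\le1$ pointwise, for $s>0$

$$\text{the conditional density of }(Y_s,\dots,Y_n)\text{ given }\mathcal Y_{s-1}\text{ is at most }\|\sigma_{s,n}\|.\tag{2.5}$$

The next lemma is a variant of the stability results of [5], and it uses the two-copy method of [5] and [11]. We include a proof because we need uniformity in $s$.

**Lemma 2.1.** *Under (A1)–(A3), $\mathrm E\|\pi_n-\pi_{s,n}\|\le Ce^{-c(n-s)}$ for all $n\ge s\ge0$.*

*Proof.* We may assume that $s>0$ and $\ell:=n-s>0$. Let $(X'_s,\dots,X'_n)$ be a path whose conditional density, given $X$ and $Y=y$, is $w_y/\|\sigma_{s,n}\|$, where

$$w_y(x'):=g_{s,y_s}(x'_s)\prod_{t=s+1}^nG(x'_t-f_t(x'_{t-1}))\,g_{t,y_t}(x'_t).$$

Given $\mathcal Y_n$, the density of $(X_t,X'_t)_{s\le t\le n}$ is a function of $(x_s,x'_s)$ multiplied by $\prod_{t>s}k_t\,g_{t,y_t}(x_t)g_{t,y_t}(x'_t)$, where

$$k_t:=G(x_t-f_t(x_{t-1}))\,G(x'_t-f_t(x'_{t-1})).$$

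Exchanging $x_t$ and $x'_t$ turns $k_t$ into $k_te^{-J_t}$, with $J_t:=(x_t-x'_t)\cdot(f_t(x_{t-1})-f_t(x'_{t-1}))$. Thus $k_t\min(1,e^{-J_t})$ is symmetric in $(x_t,x'_t)$.

Take a bounded $\varphi$ and integrate $\varphi(x_n)-\varphi(x'_n)$ against this density, one pair of variables at a time, going backwards from $n$. At each stage the function obtained is antisymmetric in the current pair, so the symmetric part $k_t\min(1,e^{-J_t})$ contributes nothing. Every $k_t$ may therefore be replaced by $k_t(1-e^{-J_t})^+$, and

$$\mathrm E\|\pi_n-\pi_{s,n}\|\le2\,\mathrm E\prod_{t=s+1}^n(1-e^{-J_t})^+ .\tag{2.6}$$

Call a path $x$ *bad* if $|Y_t-h_t(x_t)|>r$ for more than $\ell/8$ of the times $t\in(s,n]$. For a large constant $r$, the path $X$ is bad with probability at most $e^{-\ell}$, because the $V_t$ are independent.

By (2.5), the conditional density of $(Y_s,\dots,Y_n,X')$ given $\mathcal Y_{s-1}$ is at most $w_y(x')$. The factors of $w_y$ with $t>s$ are the transition densities of the model. Hence, by (2.3) and (2.4),

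$$\mathrm P(X'\text{ is bad})\le\mathrm P(|I_s|>\sqrt\ell)+C\ell^{d/2}e^{-\ell}\le Ce^{-c\ell}.$$

If neither path is bad, then (A1) and (A2) give $|J_t|\le C$ for at least $\ell/2-1$ values of $t$. The product in (2.6) is then at most $Ce^{-c\ell}$. $\square$

## 3. Uniformly convergent approximation by block compression

One filtering step can be approximated by an operator of rank $k$ with error $\exp(-ck^{1/d})$. The key point is that these errors multiply over a block of steps while the rank stays $k$. The approximating subspace depends on the observations in the block, so we store those observations together with a position in the subspace.

We use Horn's inequality [9]: the singular values of compact operators on a Hilbert space satisfy

$$\prod_{j\le k}\mathsf s_j(\mathsf A\mathsf A')\le\prod_{j\le k}\mathsf s_j(\mathsf A)\,\mathsf s_j(\mathsf A').$$

Volume contraction of this kind is also the standard tool for bounding the dimension of attractors [15].

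**Proposition 3.1.** *Assume (A2) and (A3). There is $c_1>0$ such that the following holds for all large $k$, with*

$$\tau:=\exp(-c_1k^{1+1/d}).$$

*For all $s\ge0$ and all $y$, the set $\{T^y_{s,s+k}\sigma:\sigma\text{ a probability measure}\}$ contains a $\tau$-net with at most $(7/\tau)^k$ elements.*

*Proof.* Write $g_t:=g_{t,y_t}$ and $T_{t,y_t}=\mathsf D_t\mathsf B_t$. Here $\mathsf B_t:=\sqrt{g_t}\,K_t$ maps measures into $L^2$, and $\mathsf D_t:L^2\to L^1$ is multiplication by $\sqrt{g_t}$. Both have norm at most $C$ by (2.3).

By Fourier inversion, every derivative of $G$ of order $p$ in a unit direction is bounded by $\sqrt{p!}$. Let $z:=z_t(y_t)$. The Taylor polynomial of $K_t\sigma$ at $z$ of degree $p-1$ therefore has error at most

$$\|\sigma\|\,|x-z|^p/\sqrt{p!}\le\|\sigma\|e^{-p/2}\qquad\text{for }|x-z|\le\sqrt p/e .$$

Outside this ball, $\sqrt{g_t}$ has $L^2$ norm at most $Ce^{-cp}$. Replace $K_t\sigma$ by the Taylor polynomial on the ball and by zero elsewhere. This shows that $\mathsf B_t$ is within $Ce^{-cp}$ of an operator of rank at most $p^d$. Consequently, the operators $\mathsf A_t:=\mathsf B_t\mathsf D_{t-1}$ on $L^2$ satisfy $\mathsf s_j(\mathsf A_t)\le C\exp(-cj^{1/d})$.

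Put $\mathsf A:=\mathsf A_{s+k}\cdots\mathsf A_{s+2}$. By Horn's inequality,

$$\mathsf s_k(\mathsf A)\le\Big(\prod_{j\le k}\mathsf s_j(\mathsf A)\Big)^{1/k}\le\big(C\exp(-ck^{1/d})\big)^{k-1}.$$

Since $T^y_{s,s+k}=\mathsf D_{s+k}\mathsf A\mathsf B_{s+1}$, for small $c_1$ and large $k$ there is an operator $T'$ of rank at most $k$ with $\|T^y_{s,s+k}-T'\|\le\tau/8$.

Suppose that the $\sigma_j$ are probability measures and the points $T^y_{s,s+k}\sigma_j$ are $\tau$-separated. Then the points $T'\sigma_j$ are $3\tau/4$-separated and lie in a ball of radius 2 in a normed space of dimension at most $k$. Comparing volumes, there are at most $(7/\tau)^k$ of them. A maximal separated family is the required net. $\square$

**Theorem 3.1.** *Under (A1)–(A4), $M(\varepsilon)\le CL^\kappa$ for all sufficiently small $\varepsilon$.*

*Proof.* Fix a large $k$ and let $\tau$ be as above. Let $\hat y_i$ be $y_i$ rounded to the lattice $\tau\mathbb Z^d$. For every block of times $(t-k,t]$ and every sequence of rounded observations, fix and enumerate a net given by Proposition 3.1.

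*The approximation.* A *run* begins at every multiple $s$ of $k^3$ and lasts $2k^3$ steps. It is defined as follows.

(i) Set $\hat\sigma_s:=g_{s,\hat y_s}$ if $s>0$, and $\hat\sigma_0:=P_0$ if $s=0$.

(ii) For $t=s+k,s+2k,\dots$, let $\hat\sigma_t$ be $\|\hat\sigma_{t-k}\|$ times the first net element within distance $\tau$ of $T^{\hat y}_{t-k,t}[\hat\sigma_{t-k}]$.

(iii) For $t=s,s+k,\dots$ and $t<n<t+k$, set $\hat\sigma_n:=T^{\hat y}_{t,n}\hat\sigma_t$.

The output at time $n$ is $[\hat\sigma_n]$. It is taken from the run with $k^3\le n-s<2k^3$, or from the run with $s=0$ if $n<k^3$.

*The error of a run.* Put $R:=k^2$ and fix the observations before time $s$. Let $E_n$ be the set of $(y_t)_{\max(s,1)\le t\le n}$ on which $|I_t|\le R$ for all these $t$. Define

$$e_n:=\int_{E_n}\|\sigma_{s,n}-\hat\sigma_n\|\,dy,$$

where an integral over no variables means evaluation. By (2.1) and (2.3),

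$$e_s\le C\tau R^d,\qquad\int_{E_n}\|\sigma_{s,n}\|\,dy\le CR^d .$$

Let $t\ge s$ be a multiple of $k$ and let $t<n\le t+k$. By (2.1) and the definition of the run,

$$\|\hat\sigma_n-T^y_{t,n}\hat\sigma_t\|\le Ck\tau\|\hat\sigma_t\|.$$

The fibres of $E_n$ over $E_t$ have volume at most $(2R)^{dk}$. Using the middle inequality of (2.1), we obtain

$$e_n\le e_t+Ck\tau(2R)^{dk}(CR^d+e_t)\le e_t+\tau^{3/4}(1+e_t).$$

The last step holds for large $k$ because $k\log k=o(k^{1+1/d})$. A run has $2k^2$ blocks, so $e_n\le Ck^2\tau^{3/4}$ throughout the run. Now (2.2), (2.4) and (2.5) give

$$\mathrm E\big\|\pi_{s,n}-[\hat\sigma_n]\big\|\le Ck^2\tau^{3/4}+Ck^3e^{-ck^4}.\tag{3.1}$$

*The memory.* At time $n$, the normalised measure $[\hat\sigma_n]$ and any new net index are determined by the previous net index of the run and by $\hat Y_{n-2k+1},\dots,\hat Y_n$. We store the latest index for each of the two active runs. We also store the last $2k$ vectors $\hat Y_t/\tau\in\mathbb Z^d$, reduced modulo $\lceil\tau^{-2}\rceil$. This takes at most $Ck\log(1/\tau)$ bits.

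The rounded observations are recovered backwards from the current one, as in coding with side information [16]. Given $\hat Y_t$, we take for $\hat Y_{t-1}$ a point of its stored residue class nearest to

$$Y^\circ_{t-1}:=\tilde h_{t-1}(b_t(z_t(\hat Y_t))).$$

This is correct whenever $|\hat Y_{t-1}-Y^\circ_{t-1}|<1/(2\tau)$. By (A2) and (A4), $\mathrm E|\hat Y_{t-1}-Y^\circ_{t-1}|\le C$, so the condition fails with probability at most $C\tau$. Outside an event of probability $Ck^3\tau$, every observation used by a given run is therefore recovered correctly at every step of that run. On the exceptional event any default output may be used.

Residues are computed from the true observations as they arrive, so a failure in one run does not affect other runs. All the maps involved depend only on the stored bits and the rounded current observation, and hence they are measurable.

Combining this with (3.1) and Lemma 2.1, we obtain a recursion (1.1) with $B\le Ck^{2+1/d}$ and

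$$\sup_n\mathrm E\|\pi_n-\hat\pi_n\|\le Ce^{-ck^3}+Ck^2\tau^{3/4}+Ck^3e^{-ck^4}+Ck^3\tau\le\tau^{1/2}$$

for large $k$. It remains to take $k=\lceil(2L/c_1)^{d/(d+1)}\rceil$. $\square$

## 4. A lower bound for arbitrary approximations

Gaussian observation noise makes the unnormalised filter an entire function of the observations. A lower bound on a Jacobian determinant at one point therefore extends to a set that is too large for an accurate approximation to ignore. The extension uses the following lemma, which is proved in Appendix A.

**Lemma 4.1.** *Let $\mathcal K\subset\mathbb R^q$ be a cube with centre $y^*$ and half-diagonal $R$, and let $b>0$. Let $D$ be entire on $\mathbb C^q$, with $D(y^*)\ne0$ and $|D|\le e^b|D(y^*)|$ on the complex ball of radius $6R$ about $y^*$. Then, for $0<\epsilon\le1/2$,*

$$|D|\ge\epsilon^{9b}|D(y^*)|$$

*on a subset of $\mathcal K$ of relative volume at least $(1-\epsilon)^q$.*

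In the next proof, multiplicities are controlled by polynomial approximation and Bézout's theorem, a device familiar from Yomdin's work [17].

**Proposition 4.1.** *There is an absolute constant $\Lambda_0$ with the following property. Assume (A3), and let $k\ge2$ and $\Lambda\ge\max(nd,\Lambda_0)$. For test functions $\varphi_1,\dots,\varphi_k$, put*

$$F_m(y):=(T^y_{0,n}P_0)(\varphi_m),\qquad F:=(F_1,\dots,F_k).$$

*Let $D$ be the Jacobian determinant of $F$ with respect to some $k$ of the scalar coordinates of $(y_1,\dots,y_{n-1})$. If $|D(y^*)|\ge e^{-k\Lambda}$ for some $y^*\in\mathbb R^{nd}$, then*

$$M_*(e^{-200\Lambda})\ge k\Lambda .$$

*Proof.* Put $q:=nd$, so that $k\le q\le\Lambda$. Let $\mathcal K$ be the unit cube centred at $y^*$. Since

$$F_m(y)=\mathrm E\Big[\varphi_m(X_n)\prod_{t\le n}G(y_t-h_t(X_t))\Big],$$

the function $F_m$ is entire and $|F_m(y)|\le\exp(|\mathrm{Im}\,y|^2/2)$. By Cauchy's estimate, its first derivatives are at most $e^{8q}$ on the complex ball of radius $3\sqrt q$ about $y^*$. Hence $|D|\le e^{9k\Lambda}$ on that ball. Lemma 4.1, with $b=10k\Lambda$ and $\epsilon=1/2$, gives

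$$|D|\ge e^{-64k\Lambda}\tag{4.1}$$

on a subset of $\mathcal K$ of volume at least $e^{-\Lambda}$.

Suppose that $B$ bits achieve the error $e^{-200\Lambda}$ at time $n$. Fix a value of the seed for which the errors for $\varphi_1,\dots,\varphi_k$ sum to at most $ke^{-200\Lambda}$. Let $w(y):=(\hat\pi\varphi_m)_m\in[-1,1]^k$. For each fixed $y_n$, this vector takes at most $2^B$ values. If $F_0\le1$ denotes the density of $(Y_1,\dots,Y_n)$, then

$$\int|F(y)-F_0(y)w(y)|_\infty\,dy\le ke^{-200\Lambda}.$$

Put $\varrho:=e^{-198\Lambda}$. By Markov's inequality,

$$|F-F_0w|_\infty\le\varrho\tag{4.2}$$

outside a set of volume $ke^{-2\Lambda}\le e^{-\Lambda}/2$. Fubini's theorem now allows us to fix all coordinates except the chosen $k$ so that (4.1) and (4.2) both hold on a set $E\subset\mathbb R^k$ of volume at least $e^{-\Lambda}/2$. In particular, $y_n$ is fixed.

Let $P$ be the Taylor polynomial of $F$ at $y^*$ of degree $J:=\lceil\Lambda^3\rceil$. By Cauchy's estimates, $F-P$ and its first derivatives are at most $e^{9q/2}2^{-J}$ on $\mathcal K$. If $\Lambda_0$ is large, then on $E$ we have $|F-P|_\infty\le\varrho$, and the corresponding Jacobian determinant of $P$ has modulus at least $e^{-64k\Lambda}/2$.

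By (4.2), $P(E)$ lies within sup-norm distance $2\varrho$ of at most $2^B$ segments $\{tw:0\le t\le1\}$. It is therefore covered by at most $2^{B+1}/\varrho$ cubes of side $6\varrho$. By Bézout's theorem, a point has at most $J^k$ preimages at which the Jacobian of $P$ is nonsingular. The area formula gives

$$\tfrac14e^{-\Lambda-64k\Lambda}\le J^k\,2^{B+1}\,6^k\varrho^{k-1}.$$

Since $\varrho^{k-1}\le e^{-99k\Lambda}$, this forces $B\ge k\Lambda$ when $\Lambda_0$ is large. $\square$

## 5. Models for which the exponent is optimal

Throughout this section, (A3) is in force and the initial law is otherwise arbitrary. Every model considered satisfies (A1), (A2) and (A4). A superscript $1$ denotes the first coordinate of a vector.

### 5.1. Linear model

Let $A=\mathrm{diag}(a_1,\dots,a_d)$ and $H=\mathrm{diag}(\eta_1,\dots,\eta_d)$ be nonsingular real matrices. We first collect some facts about the model $f_i(x)=Ax$, $h_i(x)=Hx$.

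Let $\Sigma_r>0$ solve the Riccati equation $\Sigma_r^{-1}=\eta_r^2+\Pi_r^{-1}$, where $\Pi_r:=1+a_r^2\Sigma_r$. Define

$$\rho_r:=\frac{a_r\Sigma_r}{\Pi_r},\qquad v_r:=\frac{\Sigma_r}{\Pi_r(1-\rho_r^2)},\qquad\lambda_m:=\prod_{r}\rho_r^{m_r}\quad(m\in\mathbb Z_+^d).$$

Since $\Sigma_r<\Pi_r$, we have $0<\rho_r^2<1-\Pi_r^{-1}$, and so $0<v_r<\Sigma_r$. Also $\rho_r+\rho_r^{-1}=(1+a_r^2+\eta_r^2)/a_r$. We impose a nonresonance condition.

**(A5)** There is $C$ such that $|\lambda_m-\lambda_{m'}|\ge e^{-C(|m|+|m'|)}$ whenever $m\ne m'$.

This is automatic if $d=1$. For each $H$ it holds for almost every $A$. Indeed, $\log|\rho_r|$ is a nonconstant analytic function of $a_r$ on each half-line, and almost every vector in $\mathbb R^d$ is Diophantine. For an explicit example, take the random walk $A=I$ with $\eta_r=(q_r-1)/\sqrt{q_r}$, where $q_r$ is the $r$th prime. Then $\rho_r=1/q_r$, and (A5) follows from unique factorisation.

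Let $\mu$ and $\nu$ be the centred normal densities with covariances $\mathrm{diag}(\Sigma_r)$ and $\mathrm{diag}(v_r)$. Let $Q^j(x',\cdot)$ be the normal density with independent coordinates of means $\rho_r^jx'_r$ and variances $v_r(1-\rho_r^{2j})$. These are the powers of a Markov kernel $Q$ with invariant density $\nu$. Write $T$ for the operator $T_{i,0}$ of the linear model. Gaussian conditioning gives

$$\mu(x)\,G(x'-Ax)\,G(Hx')=\zeta\,\mu(x')\,Q(x',x)\tag{5.1}$$

for a constant $\zeta\in(0,1)$. Thus, if the model is started from $\mu$ and all observations are zero, the posterior path up to time $n$ is a chain $(\xi_t)$ with $\xi_n\sim\mu$ that runs backwards with kernel $Q$.

For $p\ge2$, let

$$\mathcal I_p:=\{m:\ 2p<m_r\le4p\text{ for all }r,\ m_1\text{ odd},\ m_2,\dots,m_d\text{ even}\},\qquad k:=|\mathcal I_p|=p^d.$$

Put $\phi_m:=(-1)^{|m|}(\partial^m\nu)/\mu$. Since $v_r<\Sigma_r$, this is a Hermite polynomial times a decaying Gaussian. For $m\in\mathcal I_p$, both $|\phi_m|$ and $|\nabla\phi_m|$ are at most $e^{Cp\log p}$.

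**Lemma 5.1.**

(i) *With $c_0:=P_0(\nu/\mu)>0$, we have $\|\zeta^{-N}T^NP_0-c_0\mu\|\le Ce^{-cN}$.*

(ii) *For measurable $\psi$ of polynomial growth, $u\in\mathbb R^d$ and $j\ge1$,*

$$\mathrm E[\phi_m(\xi_n)\psi(u+\xi_{n-j})]=\lambda_m^j\,\partial^m(\psi*\nu)(u).$$

(iii) *Assume (A5). For every $C_1$ there is $C_2$ with the following property. If $\Lambda\ge p^{d+1}$, $|w_m|\ge e^{-C_1\Lambda}$ and $|E_{mj}|\le e^{-C_2\Lambda}$, then*

$$\big|\det(w_m\lambda_m^j+E_{mj})_{m\in\mathcal I_p,\,1\le j\le k}\big|\ge e^{-C_2k\Lambda}.$$

*Proof.* Iterating (5.1) gives

$$\zeta^{-N}T^N\delta_x(x')=\mu(x')Q^N(x',x)/\mu(x).$$

Regard the right-hand side as a function of the parameter $(\rho_r^N)_r$. At the parameter value zero it equals $\mu(x')\nu(x)/\mu(x)$, a Gaussian with negative definite exponent in $(x,x')$. Near zero, its derivatives in the parameter are therefore bounded by $C\exp(-c|x|^2-c|x'|^2)$. The mean value theorem and integration give (i).

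Integration by parts and the invariance of $\nu$ give $\int\partial^m\nu(x')Q^j(x',x)\,dx'=\lambda_m^j\partial^m\nu(x)$. This proves (ii).

The entries of the inverse of the Vandermonde matrix $(\lambda_m^{j-1})$ are the coefficients of the polynomials $\prod_{m'\ne m}(z-\lambda_{m'})/(\lambda_m-\lambda_{m'})$. By (A5), they are at most $2^ke^{Cpk}$ in modulus. Since $|\lambda_m|\ge e^{-Cp}$ and $pk\le\Lambda$, the least singular value of $(w_m\lambda_m^j)$ is at least $e^{-C\Lambda}$. For large $C_2$, the perturbation reduces it by at most half. This proves (iii). $\square$

### 5.2. An explicit nonlinear model

The sensor in the next theorem reverses its sign inside a box. At the observation $y=0$ its likelihood equals that of the linear model, but the derivative of its likelihood in $y$ does not.

**Theorem 5.1.** *Assume (A3) and (A5). Let $f_i(x)=Ax$ and $h_i=h$, where*

$$h(x)=\begin{cases}-Hx&\text{if }|x_r|\le\sqrt{v_r}/2\text{ for all }r,\\ Hx&\text{otherwise.}\end{cases}$$

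*Then, for all sufficiently small $\varepsilon$,*

$$cL^\kappa\le M_*(\varepsilon)\le M(\varepsilon)\le CL^\kappa .$$

*Proof.* The upper bound is Theorem 3.1. For the lower bound, we first show that

$$|\partial^m(h^1*\nu)(0)|\ge e^{-Cp},\qquad m\in\mathcal I_p.\tag{5.2}$$

The linear function $\eta_1x_1$ contributes nothing, because $|m|\ge2$. What remains is an integral over the box. Let $G_1$ be the standard normal density on $\mathbb R$. Up to a factor of modulus $e^{O(p)}$, the integral is the product of

$$\int_{-1/2}^{1/2}xG_1^{(m_1)}(x)\,dx\qquad\text{and}\qquad\int_{-1/2}^{1/2}G_1^{(m_r)}(x)\,dx,\quad r\ge2 .$$

By the parities of the $m_r$, each factor equals $\pm2G_1(1/2)P(1/2)$. In terms of the monic Hermite polynomials, $P$ is $x\mathrm{He}_{m_1-1}+\mathrm{He}_{m_1-2}$ in the first case and $\mathrm{He}_{m_r-1}$ in the second. Each such $P$ is monic with integer coefficients, so $2^{\deg P}P(1/2)$ is an odd integer. This proves (5.2).

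Let $n:=N+k+1$ and $F_m(y):=(T^y_{0,n}P_0)(\phi_m)$. At $y=0$ we have

$$G(y-h(x))=G(Hx),\qquad\partial_{y^1}G(y-h(x))=h^1(x)G(Hx).$$

For $1\le j\le k$, the derivative of $F_m$ at zero with respect to $y^1_{n-j}$ is therefore a linear functional of $T^NP_0$, of norm at most $C\|\phi_m\|_\infty$. By (5.1) and Lemma 5.1(i) and (ii),

$$\frac{\partial F_m}{\partial y^1_{n-j}}(0)=\zeta^N\Big(c_0\zeta^{k+1}\lambda_m^j\,\partial^m(h^1*\nu)(0)+O(e^{Cp\log p-cN})\Big).$$

Take $N$ to be a sufficiently large constant multiple of $p^{d+1}$. By (5.2) and Lemma 5.1(iii), the determinant of this matrix has modulus at least $\exp(-Ckp^{d+1})$. A bound of the same form holds after the $\phi_m$ are divided by $e^{Cp\log p}$ to make them test functions.

Proposition 4.1, with $\Lambda$ a large multiple of $p^{d+1}$, now gives $M_*(\exp(-Cp^{d+1}))\ge p^{2d+1}$ for all large $p$. The claim follows because $M_*$ is nonincreasing. $\square$

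The theorem also determines the size of an approximate finite-dimensional filter. Some conditioning is necessary here, because a single real number can encode all past observations.

Fix $b\ge2$. A *well-conditioned approximation of dimension $K$ and error $\varepsilon$* consists, for each $n$, of a statistic $S=S(Y_1,\dots,Y_{n-1})\in\mathbb R^K$ and a probability measure $\Psi(S,Y_n)$. We require that $\mathrm E|S|\le\varepsilon^{-b}$ and that, for every test function $\varphi$:

- the map $\Psi(\cdot,y)\varphi$ is $\varepsilon^{-b}$-Lipschitz for every $y$;
- $\mathrm E|\pi_n\varphi-\Psi(S,Y_n)\varphi|\le\varepsilon$.

**Corollary 5.1.** *For the models of Theorem 5.1, the least such $K$ is of order $L^{d/(d+1)}$ as $\varepsilon\to0$. This order is attained by a recursively updated statistic.*

*Proof.* Round $S$ to an $\varepsilon^{b+1}$-net of the ball of radius $\varepsilon^{-b-1}$. This uses at most $CKL$ bits and leaves an error of at most $4\varepsilon$. Hence $CKL\ge M_*(4\varepsilon)\ge cL^\kappa$.

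Conversely, pack the bits of Theorem 3.1 into $O(L^{\kappa-1})$ integers in $[0,1/\varepsilon]$. On the ball of radius $1/2$ about each code point, interpolate radially between its output and a fixed probability measure. Use the fixed measure elsewhere. The resulting readout is 4-Lipschitz. $\square$

### 5.3. Typical nonlinear models

We now show that the exponent does not depend on the special form of the preceding sensor, or on its discontinuity. Let $\bar f_i:\mathbb R^d\to\mathbb R^d$ be measurable and uniformly bounded, and let $\psi_1,\dots,\psi_d:\mathbb R^d\to\mathbb R$ be measurable and bounded. For $\theta=(\theta_0,\dots,\theta_d)$, consider

$$f_i(x)=Ax+\theta_0\bar f_i(x),\qquad h_i(x)=Hx+(\theta_1\psi_1(x),\dots,\theta_d\psi_d(x)).\tag{5.3}$$

**Theorem 5.2.** *Assume (A3) and (A5), and suppose that the distribution $\partial_1\cdots\partial_d\psi_1$ is not zero. Then, for Lebesgue almost every $\theta\in\mathbb R^{d+1}$, the model (5.3) satisfies*

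$$\frac{L^\kappa}{\log L}\le M_*(\varepsilon)\le M(\varepsilon)\le CL^\kappa$$

*for all sufficiently small $\varepsilon$.*

When $d=1$, the condition on $\psi_1$ says only that it is not almost everywhere constant.

*Proof.* The upper bound is Theorem 3.1. For the lower bound, we compute a Jacobian determinant to leading order in $\theta_1$ and then use analyticity in $\theta$.

Write $a,\eta,v,\psi$ for $a_1,\eta_1,v_1,\psi_1$, and put $\tilde\psi:=\psi*\nu$. For $m\in\mathcal I_p$ and $\lambda:=\lambda_m$, define

$$\begin{aligned}\chi_m(u):={}&\eta^{-1}\big((1+a^2+\eta^2)\lambda-a\lambda^2-a\big)\,\partial^m\tilde\psi(u)\\&+\lambda\Big(\eta^{-1}(1-a)^2u_1\,\partial^m\partial_1\tilde\psi(u)-\eta(m_1+1)\,\partial^m\tilde\psi(u)-\eta v\,\partial^m\partial_1^2\tilde\psi(u)\Big).\end{aligned}$$

*Step 1: choice of a base point.* We show that, for large $p$, there is $u\in[-1,1]^d$ such that

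$$|\chi_m(u)|\ge\exp(-Cp^2\log p)\quad\text{for all }m\in\mathcal I_p.\tag{5.4}$$

We have $u_1\partial^m\partial_1\tilde\psi=\partial^m(u_1\partial_1\tilde\psi-m_1\tilde\psi)$ and $|\lambda_m|\le e^{-cp}$. The functions $\tilde\psi$, $\partial_1\tilde\psi$ and $\partial_1^2\tilde\psi$ are bounded. Hence $\chi_m=\partial^m\Xi_m$ for a smooth function $\Xi_m$ satisfying

$$|\Xi_m(u)+a\eta^{-1}\tilde\psi(u)|\le Ce^{-cp}(p+|u|).\tag{5.5}$$

Convolution with $\nu$ is injective on tempered distributions, so $\partial_1\cdots\partial_d\tilde\psi\not\equiv0$. There is therefore a mixed difference $\Delta=\bigotimes_r(\delta_{w'_r}-\delta_{w_r})$, independent of $p$, with $\Delta(\tilde\psi)\ne0$.

Fix $\epsilon_0\in(0,1)$ and let $R$ be a sufficiently large constant multiple of $p$. Bernstein's inequality states that

$$|P'(x)|\le\deg P\cdot(R^2-x^2)^{-1/2}\sup_{[-R,R]}|P|\qquad(|x|<R)$$

for every polynomial $P$. It gives $|P(w'_r)-P(w_r)|\le\epsilon_0\sup_{[-R,R]}|P|$ whenever $\deg P\le4p$. By the Hahn–Banach theorem, there is then a signed measure $\mathcal L_r$ on $[-R,R]$ that annihilates these polynomials and is within $\epsilon_0$ of $\delta_{w'_r}-\delta_{w_r}$ in norm.

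Let $\mathcal L:=\bigotimes_r\mathcal L_r$. If $\epsilon_0$ is small enough, (5.5) gives $|\mathcal L(\Xi_m)|\ge c$ for all large $p$. On the other hand, Taylor's formula with integral remainder, applied in each variable, gives

$$|\mathcal L(\Xi_m)|\le\prod_r\frac{3R^{m_r}}{m_r!}\,\sup_{[-R,R]^d}|\chi_m|\le(3e^R)^d\sup_{[-R,R]^d}|\chi_m|.$$

Thus $|\chi_m(u^{(m)})|\ge e^{-Cp}$ at some point $u^{(m)}\in[-R,R]^d$.

The function $\tilde\psi$ is entire and $|\tilde\psi(z)|\le C\exp(C|\mathrm{Im}\,z|^2)$. By Cauchy's estimates, $|\chi_m(z)|\le e^{Cp^2}$ for complex $z$ with $|z|=O(p)$. Apply Lemma 4.1, with $b=Cp^2$ and $\epsilon=p^{-3d}$, to the cube with centre $u^{(m)}$ and half-side $R+1$. The inequality in (5.4) then fails on a subset of $[-1,1]^d$ of volume at most $Cp^{-2d}$. There are only $p^d$ indices $m$, so the required $u$ exists. Fix it.

*Step 2: the Jacobian to first order.* Put $n:=N+k+5$ and $y^*_t:=0$ for $t\le N$. Choose $y^*_{N+1},\dots,y^*_n$ so that, in the linear model started from $\mu$ at time $N$, the posterior mean of each of $X_{N+1},\dots,X_n$ is $u$. The posterior path is then $(u+\xi_t)_{N<t\le n}$.

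The posterior mean solves a tridiagonal system with right-hand side $(Hy^*_t)$. It follows that $|y^*_t|\le C$, and that the first coordinate of $y^*_t$ equals

$$\bar y:=\eta^{-1}\big((1-a)^2+\eta^2\big)u_1\qquad\text{for }N+2\le t\le n-1 .$$

In the linear model, (5.1) and Jensen's inequality give

$$Z:=\|T^{y^*}_{N,n}\mu\|\ge\zeta^{k+5}e^{-|y^*|^2/2}\ge e^{-Ck}.$$

Let $F_m(y,\theta):=(T^y_{0,n}P_0)(\phi_m(\cdot-u))$, computed in the model (5.3). Put

$$\mathcal W:=\prod_{t=1}^nG(x_t-Ax_{t-1})\,G(y_t-Hx_t),\qquad\Gamma:=\sum_{t=1}^n(y^1_t-\eta x^1_t)\,\psi(x_t).$$

With integrals taken against $P_0(dx_0)\,dx_1\cdots dx_n$, we have

$$F_m(y,0)=\int\phi_m(x_n-u)\,\mathcal W,\qquad\partial_{\theta_1}F_m(y,0)=\int\phi_m(x_n-u)\,\mathcal W\,\Gamma .$$

For $2\le t\le n-1$, define

$$\mathcal D_t:=\eta^{-1}\big((1+a^2+\eta^2)\partial_{y^1_t}-a\partial_{y^1_{t-1}}-a\partial_{y^1_{t+1}}\big).$$

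Direct differentiation gives $(\mathcal D_t+\partial_{x^1_t})\mathcal W=\gamma_t(y)\mathcal W$, where

$$\gamma_t(y):=-\eta^{-1}\big((1+a^2)y^1_t-ay^1_{t-1}-ay^1_{t+1}\big).$$

Now let $N+3\le t\le n-2$, and note that $\gamma_t(y^*)$ is the same for all these $t$. Integration in $x^1_t$ shows that $(\mathcal D_t-\gamma_t)F_m(y^*,0)=0$. With $\omega(x):=(\bar y-\eta x^1)\psi(x)$, it also shows that

$$(\mathcal D_t-\gamma_t)\partial_{\theta_1}F_m(y^*,0)=\int\phi_m(x_n-u)\big(\mathcal W\,\mathcal D_t\Gamma-\omega(x_t)\,\partial_{x^1_t}\mathcal W\big),\tag{5.6}$$

where

$$\mathcal D_t\Gamma=\eta^{-1}\big((1+a^2+\eta^2)\psi(x_t)-a\psi(x_{t-1})-a\psi(x_{t+1})\big).$$

The right-hand side of (5.6) is a linear functional of $T^NP_0$. Its norm is at most $C\|\phi_m\|_\infty$, because the likelihoods absorb the polynomial factors in $x_{t-1},x_t,x_{t+1}$.

We evaluate this functional at $\mu$ by Lemma 5.1(ii). The term containing $\mathcal D_t\Gamma$ gives $Z\lambda_m^{n-t-1}$ times the first line in the definition of $\chi_m(u)$. The other term gives

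$$Z\lambda_m^{n-t}\,\partial^m\partial_1(\omega*\nu)(u).$$

For smooth $\psi$ with bounded derivatives this follows by integration by parts, and the general case follows by mollification and dominated convergence. Since

$$(\omega*\nu)(x)=(\bar y-\eta x^1)\tilde\psi(x)-\eta v\,\partial_1\tilde\psi(x),$$

the two terms add up to $Z\lambda_m^{n-t-1}\chi_m(u)$.

For $1\le j\le k$, put $t:=n-1-j$ and

$$\mathcal J_{mj}(\theta):=(\mathcal D_t-\mathcal D_{t-1})F_m(y^*,\theta).$$

The terms $\gamma_t$ and $\gamma_{t-1}$ cancel. Thus $\mathcal J(0)=0$ and, by Lemma 5.1(i),

$$\partial_{\theta_1}\mathcal J_{mj}(0)=\zeta^N\Big(c_0Z(1-\lambda_m)\chi_m(u)\,\lambda_m^j+O(e^{Cp\log p-cN})\Big).$$

Let $\Lambda_p:=p^{d+1}\log p$ and take $N=\lceil C\Lambda_p\rceil$ with $C$ large. By (5.4) and Lemma 5.1(iii),

$$|\det\partial_{\theta_1}\mathcal J(0)|\ge e^{-Ck\Lambda_p}.\tag{5.7}$$

*Step 3: almost every parameter.* The function $F_m$ is entire in $(y,\theta)$, and

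$$|F_m(y,\theta)|\le\|\phi_m\|_\infty\exp\big(|\mathrm{Im}\,y|^2+Cn|\mathrm{Im}\,\theta|^2\big).$$

Hence $D_p:=\det\mathcal J$ is entire. On each bounded subset of $\mathbb C^{d+1}$ it satisfies $|D_p|\le e^{Ck\Lambda_p}$, with $C$ depending on the subset.

On the $\theta_1$-axis, $D_p/\theta_1^k$ is entire, and its value at zero is the determinant in (5.7). By the maximum principle, it is bounded by $e^{Ck\Lambda_p}$ for $|\theta_1|\le6$. Lemma 4.1 on $[-1,1]$, with $\epsilon=1/4$, gives a real point $\theta^{(p)}$ on this axis with

$$1/2\le|\theta^{(p)}|\le1,\qquad|D_p(\theta^{(p)})|\ge e^{-Ck\Lambda_p}.$$

Fix $R_0>0$ and let $p=2^l$. Apply Lemma 4.1, with $\epsilon=l^{-2}$, to the cube with centre $\theta^{(p)}$ and half-side $R_0+1$. This gives

$$|D_p(\theta)|\ge\exp(-Ck\Lambda_p\log l)\tag{5.8}$$

for all $\theta\in[-R_0,R_0]^{d+1}$ outside a set of volume $Cl^{-2}$. By the Borel–Cantelli lemma, and because $R_0$ is arbitrary, almost every $\theta$ satisfies (5.8) for some $C$ and all large $l$.

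Fix such a $\theta$. The matrix $\mathcal J$ is the Jacobian matrix of $F$ in the $k+3$ variables $y^1_{N+2},\dots,y^1_{n-1}$, multiplied by a matrix whose columns have bounded norm. By the Cauchy–Binet formula and Hadamard's inequality, some $k\times k$ minor of the Jacobian has modulus at least $C^{-k}|D_p(\theta)|$. After normalising the $\phi_m$, Proposition 4.1 therefore applies with $\Lambda=C\Lambda_p\log l$.

Given a small $\varepsilon$, take the largest $l$ for which $200\Lambda\le L$. Then $\Lambda\ge cL$ and

$$k\ge c\Big(\frac{L}{\log L\,\log\log L}\Big)^{d/(d+1)}.$$

Thus $M_*(\varepsilon)\ge k\Lambda\ge L^\kappa/\log L$ for all sufficiently small $\varepsilon$. $\square$

### 5.4. Discussion

Consider the scalar model

$$X_i=X_{i-1}+W_i,\qquad Y_i=X_i+\theta\sin X_i+V_i$$

with Gaussian $X_0$. At $\theta=0$ the filter is described by one observation-dependent number. For almost every $\theta$, Theorem 5.2 shows that the memory needed is $L^{3/2}$ bits, up to a factor $\log L$. The theorem does not identify the exceptional parameters. For example, after rescaling, the nonlinear test model of [8, Section 6.2] belongs to a family of the form (5.3). Theorem 3.1 applies to it, but we do not claim the lower bound at its particular parameter values.

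The quantity $M(\varepsilon)$ counts only the data retained between observations. It does not include the description of the model and the nets, or the time and workspace used within a step. The construction in Section 3 is therefore not a practical algorithm as it stands. The lower bounds hold however much computation is allowed. We have not determined the dependence of the constants on $d$, or the exponent for non-Gaussian noise.

## Appendix A. Proof of Lemma 4.1

We use Cartan's estimate in the following form [12, Chapter I, Theorem 11]. Let $g$ be holomorphic for $|z|\le2e$, with $g(0)=1$ and $|g|\le e^b$, and let $0<\epsilon'\le3e/2$. Then

$$\log|g(z)|\ge-\Big(2+\log\frac{3e}{2\epsilon'}\Big)b$$

for all $|z|\le1$ outside a family of discs whose radii sum to at most $4\epsilon'$.

For $w\in\partial\mathcal K$, apply this to $g(z):=D(y^*+z(w-y^*))/D(y^*)$ with $\epsilon'=\epsilon/8$. This is allowed because $2e<6$. For $\epsilon\le1/2$ we have $2+\log(12e/\epsilon)\le9\log(1/\epsilon)$. Hence $|g|\ge\epsilon^{9b}$ on a set $E_w\subset[0,1]$ of length at least $1-\epsilon$, and

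$$\int_{E_w}qt^{q-1}\,dt\ge\int_0^{1-\epsilon}qt^{q-1}\,dt=(1-\epsilon)^q .$$

Integration in polar coordinates about $y^*$ completes the proof. The reduction to rays follows that used for polynomials in [6]. $\square$
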